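# GLOBAL STABILIZABILITY OF NONLINEAR INTEGRATOR CHAINS DRIVEN BY A PRESENT AND A DELAYED INPUT

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feedback linearization of the plant $y^{(n)}=f(y,\dots,y^{(n-1)})+u(t)+au(t-r)$, with $y,u\in\mathbb R^m$, generates the input through a difference equation that is unstable for $|a|>1$. We ask when another controller can drive both the state and the input to zero, globally and at an exponential rate. The function $f$ vanishes at the origin, is continuous, and is continuously differentiable near the origin. No growth condition or forward completeness is assumed. If $a\ge-1$, or $f$ is odd, or $n=1$, two conditions at the unstable zeros of $1+ae^{-sr}$ are necessary and sufficient. One concerns the linearization. The other asks that the Laplace transforms of the forcing terms of rest-to-rest motions be unbounded, in every direction if the zero is real. The stabilizer is a sampled-data feedback and may be discontinuous. For every $a<-1$ we give a smooth second-order plant that meets both conditions and cannot be stabilized.

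## 1. Introduction

The subject of this paper is the control system

$$y^{(n)}(t)=f(x(t))+u(t)+au(t-r),\qquad x=(y,\dot y,\dots,y^{(n-1)}),\qquad y(t),u(t)\in\mathbb R^m \tag{1.1}$$

where $n,m\ge1$, $r>0$ and $a\in\mathbb R$. Its state is $\xi(t)=(x(t),u(t+\cdot))\in\mathbb R^{nm}\times L^\infty([-r,0];\mathbb R^m)$, with the sum norm. Inputs that agree almost everywhere are identified. Of the following hypotheses, the first is always in force and the second is needed only for sufficiency.

**(P1)** $f$ is continuous, $f(0)=0$, and $f$ is continuously differentiable near $0$.

**(P2)** At least one of the following holds: $a\ge-1$; $f$ is odd; $n=1$.

**Motivation.** The case $n=m=1$ is the first example by which Karafyllis, Pepe and Jiang [11, (1.3)–(1.5)] motivate coupled differential and difference equations. They cancel the nonlinearity by

$$u(t)=v(t)-f(x(t))-au(t-r) \tag{1.2}$$

and let $v$ be a linear function of $x$. If $x(0)=0$, the closed loop reduces to $u(t)=-au(t-r)$, so the input does not decay when $|a|\ge1$. Internal instability of this kind is studied in [7].

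Is the failure due to the controller or to the plant? We ask when some controller achieves

$$\|\xi(t)\|\le\kappa(\|\xi(0)\|)\,\|\xi(0)\|\,e^{-\gamma t},\qquad t\ge0, \tag{1.3}$$

for all initial states, with $\gamma>0$ and $\kappa$ non-decreasing. Theorem 3.1 answers this under (P1), (P2). For instance, $\dot y=y^2+u(t)+2u(t-1)$ and $\dot y=y^3+u(t)-2u(t-1)$ can be stabilized, whereas $\dot y=y^2+u(t)-2u(t-1)$ cannot. In the positive cases one may keep (1.2) and take

$$v(kr+\tau)=K(\xi(kr))(\tau),\qquad \tau\in[0,r),\quad k=0,1,\dots \tag{1.4}$$

for a suitable map $K$ with values in $L^\infty([0,r];\mathbb R^m)$.

For linear $f$ the answer is classical: no unstable pole may be a zero of $1+ae^{-sr}$ [2,15]. Nonlinear predictor feedback handles a pure delay for forward complete plants [13]. The closest works are [3,16], where an input may act through several delays. They assume forward completeness or a linear bound on the drift, together with a stabilizer for a transformed system. Other sufficient conditions are given in [14]. Ponomarev [16, Section VI-A] notes that stabilizability is unclear even for scalar plants when the input coefficients differ in sign.

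The proofs borrow several ideas. We enlarge a cone of available directions, as in the saturation method [1,9]. The special role of real zeros recalls Brammer's criterion [4]. The feedback comes from a value function, as in [6,12]. To treat arbitrary $f$, we show that the nonlinearity either supplies new directions or is additive up to bounded errors. The second alternative is handled by the Kalton–Roberts theorem [10] and a limit argument of Hyers [8].

Section 2 reduces stabilization to a steering problem. Section 3 contains the main result, and Section 4 gives examples, one of which shows that (P2) cannot be omitted. Section 5 concludes. The longest argument is in the Appendix.

**Notations**

* $D=d/dt$, a prime on a vector denotes transposition, and $*$ denotes convolution.
* A *test function* is a smooth scalar function with compact support.
* $C$ denotes a constant that may change from line to line.
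* A *zero* is a root of $1+ae^{-sr}$. For $a\ne0$ all zeros have real part $\sigma=r^{-1}\log|a|$, and $\sigma$ is itself a zero exactly when $a<0$.
* $\Phi(y)=D^ny-f(y,\dots,D^{n-1}y)$, so that (1.1) reads $\Phi(y)=u+au(\cdot-r)$. The linearization of $\Phi$ at $0$ is $Q(D)$, where $Q$ is a monic matrix polynomial.
* $N(y)=(D+1)^ny-\Phi(y)$. This is a continuous function of $y,\dots,D^{n-1}y$.

## 2. Preliminary Results on Rest-to-Rest Motions

A *loop* is a function $y\in W^{n,\infty}(\mathbb R;\mathbb R^m)$ with compact support in $[0,\infty)$. It is *regular* if it is of class $C^n$.

Let $|a|\ge1$ and $\alpha=-1/a$. Let $X$ be the space of locally essentially bounded $\phi:\mathbb R\to\mathbb R^m$ with $\phi(t)=\alpha\phi(t+r)$, normed by the essential supremum on $[0,r]$. Let $X^0$ be its subspace of continuous functions. For compactly supported $w$ and for loops $y$ put

$$Pw(t)=\sum_{k\in\mathbb Z}\alpha^kw(t+kr),\qquad Z(y)=P\Phi(y)\in X.$$

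The operator $P$ commutes with $D$ and with translations. Delaying a loop by $kr$ multiplies $Z$ by $\alpha^k$, and $Z$ is additive on loops supported in non-overlapping intervals. Fix a test function $\chi$ supported in $(0,2r)$ with $\sum_k\chi(t+kr)=1$. Then $P(\chi\phi)=\phi$ for all $\phi\in X$.

Along a solution of (1.1), telescoping gives

$$\sum_{k=0}^{l}\alpha^k\Phi(y)(t+kr)=au(t-r)+\alpha^lu(t+lr)\qquad\text{for a.e. }t\in(0,r). \tag{2.1}$$

Thus a loop erases the input history exactly when $Z(y)=au(\cdot-r)$ on $(0,r)$. This leads to the following property.

**(E)** For every $R>0$ there are $T,C$ such that every $\phi\in X$ with $\|\phi\|\le R$ equals $Z(y)$ for a loop supported in $[0,T]$ with $\|y\|_{W^{n,\infty}}\le C\|\phi\|$.

**Theorem 2.1:** *Suppose that $|a|<1$, or that $|a|\ge1$ and (E) holds. Then some feedback (1.2), (1.4) achieves (1.3).*

**Proof:** Here $\kappa$ denotes various non-decreasing functions. Under (1.2) we have $y^{(n)}=v$, so solutions are unique and global. Write $\xi_k=\xi(kr)$, let $v_k$ be the segment of $v$ on $[kr,(k+1)r]$, and write $\xi_{k+1}=F(\xi_k,v_k)$. With $c_k=\|\xi_k\|+\|v_k\|_\infty$, (P1) gives $\|\xi(t)\|\le\kappa(c_k)c_k$ on that interval. Define $V(\xi_0)=\inf_v\sum_kc_k$.

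Bring $x$ to $0$ at time $r$ by a segment $v_0$ that is linear in $x(0)$. If $|a|<1$, continue with $v=0$. Otherwise restart the clock and use (E) to erase the input history. In both cases we obtain

$$\|\xi\|\le V(\xi)\le\kappa(\|\xi\|)\|\xi\|. \tag{2.2}$$

By dynamic programming we can choose $K(\xi)$, with $K(0)=0$, so that

$$V(F(\xi,K(\xi)))+\|K(\xi)\|_\infty\le V(\xi)-\tfrac12\|\xi\|. \tag{2.3}$$

In closed loop, $V_k=V(\xi_k)$ satisfies $c_k\le2V_k$ and $V_{k+1}\le(1-1/(2\kappa(V_k)))V_k$. Hence $V_k\le1$ after a number of steps bounded in terms of $V_0$. From then on $V_k$ decays at a fixed geometric rate. This gives (1.3). ◁

**Remark 2.2:** The map $K$ may be discontinuous, but $V$ is uniformly continuous on bounded sets. Indeed, on such a set an $\varepsilon$-optimal control is bounded and reaches $\|\xi_k\|\le\varepsilon$ within $C/\varepsilon$ steps. Apply these steps from a nearby state, and use (2.2) and the uniform continuity of $F$ on bounded sets. Consequently, small errors in the samples $\xi(kr)$ and small additive disturbances in (1.1) change (2.3) by a term that is uniformly small on bounded sets.

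**Lemma 2.3:** *Let $|a|\ge1$ and $\det Q(s)\ne0$ at every zero. Then the assertion of (E) holds for some $R=\delta>0$, with $T=2r$.*

**Proof:** The equation $Q(D)\psi=0$ has no nonzero solution in $X$. Hence $Q(D)$ has a bounded inverse from $X$ into $X\cap W^{n,\infty}_{loc}$. The map $\phi\mapsto Z(\chi Q(D)^{-1}\phi)$ is $C^1$ near $0$, and its derivative at $0$ is the identity. Apply the inverse function theorem. ◁

For the rest of this section let $|a|>1$. The operator

$$\Lambda g(t)=\int_0^\infty e^{-\tau}g(t-\tau)\,d\tau$$

inverts $D+1$, both on $X$ and on functions that vanish on a left half-line. It is compact from $X$ to $X^0$. The operator $P$ extends to bounded functions vanishing to the left of a fixed point. On these it commutes with $\Lambda$ and satisfies $\|Pg\|\le C\sup|g|$.

For $\phi\in X$ the loop $y_\phi=\chi\Lambda^n\phi$ satisfies

$$Z(y_\phi)=\phi-PN(y_\phi),\qquad \|y_\phi\|_{W^{n-j,\infty}}\le C\|\Lambda^j\phi\|\quad(0\le j\le n). \tag{2.4}$$

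It is regular if $\phi\in X^0$.

Call $\phi\in X^0$ *free* if, for every $T$, it is a limit in $X$ of elements $Z(y)$ with $y$ regular and supported in $[T,\infty)$. Let $S$ be the set of free elements and let $L=S\cap(-S)$. For a zero $s$ put $\ell_s(\phi)=\int_0^re^{-st}\phi(t)\,dt$. Since $e^{-sr}=\alpha$,

$$\ell_s(Pw)=\int_{\mathbb R}e^{-st}w(t)\,dt,\qquad \int_0^re^{s\tau}\phi(t-\tau)\,d\tau=e^{st}\ell_s(\phi). \tag{2.5}$$

**Lemma 2.4:**

*(a) $S$ is a closed convex cone, invariant under translations. If $a>1$ or $f$ is odd, then $S=L$.*

*(b) If $L\ne X^0$, there are a zero $s$ and a vector $q\ne0$, real if $s$ is real, with $q'\ell_s=0$ on $L$.*

*(c) If $a<-1$, $\phi\in S$ and $\ell_\sigma(\phi)=0$, then $\phi\in L$.*

**Proof:** (a) Closedness and translation invariance follow from the definition. In particular $\alpha S=S$. Running one loop after another gives $S+S\subset S$. The numbers $l\alpha^{2k}$ with $l,k\in\mathbb N$ are dense in $[0,\infty)$, so $S$ is a convex cone. It is symmetric if $\alpha<0$ or $f$ is odd.

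(b) Otherwise every $\ell_s$ maps the complexification of $L$ onto $\mathbb C^m$. By (2.5) this complexification contains $e^{st}v$ for all zeros $s$ and all $v\in\mathbb C^m$. These functions have dense span by Fejér's theorem.

(c) The functions $\phi_\tau=e^{\sigma\tau}\phi(\cdot-\tau)$ lie in $S$. By (2.5), $-h^{-1}\int_0^h\phi_\tau\,d\tau=h^{-1}\int_h^r\phi_\tau\,d\tau\in S$. Let $h\to0$. ◁

Freeness can be tested in weaker norms under the following conditions, where $1\le j\le n$. The first of them, $(A_1)$, always holds.

**$(A_j)$** The quantity $\inf_{\psi\in L}\|\Lambda^{j-1}(PN(y)-\psi)\|$ is bounded on every $C^{n-j}$-bounded set of regular loops supported in $[0,2r]$.

**Lemma 2.5:** *Let $0\le j\le n$, assume $(A_1),\dots,(A_j)$, and let $\phi\in X^0$. Suppose that for all $T,\varepsilon>0$ there are $\psi\in L$ and a regular loop $y$ supported in $[T,\infty)$ with $\|\Lambda^j(\phi-Z(y)-\psi)\|<\varepsilon$. Then $\phi\in S$.*

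**Proof:** For $j=0$, append to $y$ a later loop that approximates $\psi$.

For $j\ge1$ we derive the hypothesis with $j-1$ in place of $j$. By (2.4), the quantity in $(A_j)$ is less than some $C$ for all loops $y_\omega$ with $\omega\in X^0$ and $\|\Lambda^j\omega\|\le1$. Given $T,\varepsilon$, choose $k$ with $kr\ge T$ and $C|\alpha|^k<\varepsilon$. Next choose $\psi$ and $y$, with $y$ supported in $[(k+2)r,\infty)$, so that $\omega=\alpha^{-k}(\phi-Z(y)-\psi)$ has $\|\Lambda^j\omega\|\le1$. By (2.4),

$$Z\big(y_\omega(\cdot-kr)+y\big)=\phi-\psi-\alpha^kPN(y_\omega),$$

which is the required approximation. ◁

**Lemma 2.6:** *Assume $(A_1),\dots,(A_j)$, where $j\ge1$. Let $w_i$ be continuous functions supported in a common interval $[0,T]$, with $Pw_i-Z(y_i)\in L$ for some regular loops $y_i$. Let $\lambda_i\to+\infty$. Suppose that the functions $g_i=\Lambda^jw_i/\lambda_i$ are uniformly bounded and converge to $g$ uniformly outside every neighbourhood of a finite set, and that $g$ has one-sided limits everywhere. Then the compactly supported distribution $\nu=(D+1)^jg$ satisfies $P(\nu*\beta)\in S$ for every test function $\beta\ge0$.*

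**Proof:** Along a subsequence, $\alpha^{2k_i}\lambda_i\to c>0$ for some integers $k_i\to\infty$. Fix a large integer $d$ and put $\varepsilon=c\alpha^{2d}$. Choose points $\tau_1<\tau_2<\dots$ in the support of $\beta$ with $\int_{-\infty}^{\tau_l}\beta=l\varepsilon$, for $l\varepsilon\le\int\beta$.

The measures $\varepsilon\sum_l\delta_{\tau_l}$ and $\beta\,dt$ differ by at most $2\varepsilon$ on every interval. Since $g$ is a uniform limit of step functions, $\varepsilon\sum_lg(\cdot-\tau_l)\to g*\beta$ uniformly as $d\to\infty$.

For fixed $d$, replace the $l$-th term of this sum by $\alpha^{2(k_i+d)}\lambda_ig_i(\cdot-\tau_l)$, with $i=i_l$ large. The sum changes by at most $C\varepsilon$, with $C$ independent of $d$. Indeed, for each $t$ and each exceptional point, at most one of the numbers $t-\tau_l$ lies in a sufficiently small neighbourhood of that point.

Let the $i_l$ increase so fast that the loops $y_{i_l}$, delayed by $2(k_{i_l}+d)r+\tau_l$, occupy disjoint intervals and start as late as we please. Their sum $y$ satisfies

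$$Z(y)-\sum_l\alpha^{2(k_{i_l}+d)}Pw_{i_l}(\cdot-\tau_l)\in L.$$

Since $\Lambda^jP(\nu*\beta)=P(g*\beta)$, Lemma 2.5 applies. ◁

## 3. Stabilizability Results

Put $J_s(y)=\int_0^\infty e^{-st}\Phi(y)(t)\,dt$, and consider two conditions.

**(H1)** $\det Q(s)\ne0$ at every zero with $\operatorname{Re}s\ge0$.

**(H2)** At every zero with $\operatorname{Re}s>0$, the following holds as $y$ ranges over smooth loops. If $s$ is not real, $q'J_s(y)$ is unbounded for every $q\in\mathbb C^m\setminus\{0\}$. If $s$ is real, $q'J_s(y)$ is unbounded above for every $q\in\mathbb R^m\setminus\{0\}$.

**Theorem 3.1:** *For system (1.1) under (P1), (P2), the following are equivalent.*

*(a) There are $\kappa,\gamma$ such that every initial state admits an input and a solution satisfying (1.3).*

*(b) Conditions (H1) and (H2) hold.*

*(c) Some feedback (1.2), (1.4) achieves (1.3).*

*The implication (a)⇒(b) does not need (P2). Moreover, if (H2) fails, some initial state admits no solution with $x$ and $u$ bounded on $[0,\infty)$.*

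The main step is the following proposition, proved in the Appendix. It uses neither (H1) nor (H2).

**Proposition 3.2:** *If $|a|>1$ and $S=L$, then $L$ has finite codimension in $X^0$.*

**Proof of Theorem 3.1:** The implication (c)⇒(a) is immediate.

*Necessity.* Let $s$ be a zero and let $x(0)=0$. For a solution that is bounded (if $\operatorname{Re}s>0$) or decays exponentially (if $\operatorname{Re}s\ge0$), the Laplace transform of (1.1) gives

$$J_s(y)=a\int_0^re^{-st}u(t-r)\,dt. \tag{3.1}$$

Suppose that (H2) fails for $s,q$. Cutting off and mollifying shows, by dominated convergence, that the bound on $q'J_s$ extends to all $y\in W^{n,\infty}(\mathbb R)$ that vanish for $t\le0$. A suitable input history makes the right side of (3.1) violate this bound. That initial state has no bounded solution.

Suppose that (H1) fails, so that $q'Q(s)=0$ with $q\ne0$. Scale a fixed input history by $\varepsilon$. Under (1.3),

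$$q'J_s(y)=-\int_0^\infty e^{-st}q'\Big(f(x)-\frac{\partial f}{\partial x}(0)x\Big)dt=o(\varepsilon).$$

For a suitable history this contradicts (3.1).

*Sufficiency.* By Theorem 2.1 it is enough to prove (E) for $|a|\ge1$. If $|a|=1$, split $\phi$ into equal parts of norm at most $\delta$. Since $\alpha^2=1$, Lemma 2.3 realizes them on $[0,2r]$, $[2r,4r]$, and so on.

Let $|a|>1$. We claim that $L=X^0$, and first show that this implies (E). By Lemma 2.3 we need only treat $\delta\le\|\phi\|\le R$, with uniformly bounded loops. Use $y_\phi$ on $[0,2r]$. By (2.4) and the Arzelà–Ascoli theorem, the remainder $PN(y_\phi)$ lies in a precompact subset of $X^0$. It is therefore within $\alpha^2\delta$ of $Z(y)$ for one of finitely many loops $y$ supported in $[4r,\infty)$. Lemma 2.3 supplies the difference by a loop on $[2r,4r]$. The sum of the three loops proves (E).

By (P2), two cases cover the claim.

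**Case 1: $a>1$ or $f$ is odd.** Then $S=L$, and $X^0/L$ is finite-dimensional by Proposition 3.2. Suppose that $Z(y_i)$ tends to infinity in this quotient for some regular loops $y_i$. Then there are $k_i\to\infty$ such that a subsequence of $\alpha^{k_i}Z(y_i)$ converges to a nonzero class. By Lemma 2.5 with $j=0$, its representatives lie in $S=L$, which is absurd.

Thus $Z$ is bounded modulo $L$. If $L\ne X^0$, Lemma 2.4(b) gives a functional $q'J_s=q'\ell_s\circ Z$ that is bounded on regular loops. This contradicts (H2).

**Case 2: $a<-1$ and $n=1$.** Here integration by parts gives

$$J_s(y)=\int_0^\infty e^{-st}\big(sy-f(y)\big)\,dt. \tag{3.2}$$

Let $\Gamma$ be the closed convex cone of pairs $(v,z)\in\mathbb R^{2m}$ such that $P(v\dot\beta-z\beta)\in S$ for all test functions $\beta\ge0$. Put $\Gamma_0=\Gamma\cap(-\Gamma)$ and $\Gamma_1=\Gamma\cap\Gamma_0^\perp$. Let $p(x)$ be the orthogonal projection of $(x,f(x))$ onto $\Gamma_0^\perp$. We show that

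$$\lambda_i=|p(x_i)|\to\infty,\quad p(x_i)/\lambda_i\to(v,z)\quad\Longrightarrow\quad(v,z)\in\Gamma_1. \tag{3.3}$$

Fix $\tau>0$. Take test functions $0\le\chi_i\le1$ supported in $[0,\tau]$ and equal to $1$ outside two shrinking end intervals. Make these intervals so short that $\|f(x_i\chi_i)-f(x_i)\chi_i\|_{L^1}\le1$. Let $(v_i,z_i)=(x_i,f(x_i))-p(x_i)\in\Gamma_0$ and

$$w_i=\Phi(x_i\chi_i)-(v_i\dot\chi_i-z_i\chi_i).$$

Since $\Lambda\dot\chi_i=\chi_i-\Lambda\chi_i$, Lemma 2.6 applies with $j=1$ and $\nu=(vD-z)1_{[0,\tau]}$. Dividing its conclusion by $\tau$ and letting $\tau\to0$ proves (3.3).

Put $\pi(v,z)=\sigma v-z$. Lemma 2.4(c) gives $\Gamma\cap\ker\pi\subset\Gamma_0$. Hence the pointed cone $\Gamma_1$ meets the subspace $\Gamma_0+\ker\pi$ only at $0$. Suppose that $\Gamma_1\ne\{0\}$. Separating a compact convex base of $\Gamma_1$ from that subspace yields $q\ne0$ such that $q'\pi$ vanishes on $\Gamma_0$ and is negative on $\Gamma_1\setminus\{0\}$. By (3.3), the function $q'(\sigma x-f(x))=q'\pi p(x)$ is bounded above. By (3.2) this contradicts (H2).

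So $\Gamma_1=\{0\}$, and $p$ is bounded by (3.3). If $L\ne X^0$, Lemma 2.4(b) and (2.5) give $s,q$ with $q'(sv-z)=0$ on $\Gamma_0$. Then $q'(sx-f(x))$ is bounded, which again contradicts (H2). ◁

For two classes of plants the criterion takes a simpler form.

**Corollary 3.3 (First-order plants):** *Let $n=1$ and assume (P1). Estimate (1.3) can be achieved if and only if the following conditions hold.*

* *No zero with $\operatorname{Re}s\ge0$ is an eigenvalue of $\frac{\partial f}{\partial x}(0)$.*
* *For every zero with $\operatorname{Re}s>0$ and every $q\ne0$, the function $q'(sx-f(x))$ is unbounded on $\mathbb R^m$. If $s$ and $q$ are real, it is unbounded above.*

**Proof:** By (3.2), a bound on this function gives a bound on $q'J_s$. For the converse, use loops that approximate $x1_{[0,\tau]}$, where $\int_0^\tau e^{-st}dt\ne0$. ◁

**Corollary 3.4 (Polynomial plants):** *Let $f$ be a polynomial with $f(0)=0$, and suppose that $a\ge-1$ or $f$ is odd. Then (1.3) can be achieved if and only if (H1) holds.*

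**Proof:** The map $\lambda\mapsto q'J_s(\lambda y)$ is a polynomial, odd if $f$ is odd. Its linear coefficient is $q'Q(s)\int e^{-st}y\,dt$, which under (H1) is nonzero for some $y$. Hence (H1) implies (H2). ◁

## 4. Illustrating Examples

**Example 4.1:** For the scalar plant $\dot y=f(y)+u(t)+au(t-r)$ of [11], with $f$ satisfying (P1), Corollary 3.3 gives the following classification.

| Range of $a$ | (1.3) can be achieved |
|---|---|
| $a>-1$ | always |
| $a=-1$ | if and only if $\frac{df}{dy}(0)\ne0$ |
| $a<-1$ | if and only if $\frac{df}{dy}(0)\ne\sigma$ and $y\mapsto f(y)-\sigma y$ maps $\mathbb R$ onto $\mathbb R$ |

Thus $f=y^2$ can be stabilized in this sense exactly when $a>-1$, and $f=y^3$ exactly when $a\ne-1$. ◁

**Example 4.2:** The pendulum $\ddot y=\sin y+u(t)+au(t-r)$ is treated in [16] for $a=1$ and $r\le\pi/2$. Here $f$ is odd and bounded, so (P2) and (H2) hold, and $Q(s)=s^2-1$. For every $r>0$, estimate (1.3) can therefore be achieved if and only if $a\ne-e^r$.

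Superlinear terms do not guarantee (H2). Let $a>1$, let $s$ be a zero, and consider the third-order plant with

$$\Phi(y)=(D-s)(D-\bar s)(\dot y+y^3)+\varepsilon\sin y.$$

Condition (H1) holds for small $\varepsilon\ne0$. However, $|J_s(y)|\le|\varepsilon|/\sigma$ for every loop, so some initial states admit no bounded solution. ◁

The last example shows that the test (H1), (H2) is not sufficient without (P2).

**Example 4.3:** Let $a<-1$. Choose a smooth, even, integrable function $c\ge0$ that vanishes on $[-1,1]$ and satisfies $\int_0^yc^3\ge y^{48}$ for $y\ge2$. A sequence of sufficiently narrow bumps will do. Consider the second-order scalar plant with

$$\Phi(y)=D\big(\dot y-c(y)\big)-c(y)-\dot y^4+y^6.$$

Here $Q(s)=s^2$, so (H1) holds. For loops, and for bounded solutions with $x(0)=0$,

$$J_s(y)=\int_0^\infty e^{-st}\big(s^2y-(1+s)c(y)-\dot y^4+y^6\big)\,dt. \tag{4.1}$$

To check (H2), take a nonzero test function $0\le\beta\le1$ with short support in $(0,\infty)$. As $\omega\to\infty$,

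$$J_s(\beta\sin\omega t)=-\tfrac38\omega^4\Big(\int e^{-st}\beta^4dt+o(1)\Big).$$

This settles the non-real zeros and shows that $J_\sigma$ is unbounded below. For every $t$, the average of $c(\lambda\beta(t))$ over $\lambda\in[R,2R]$ is at most $2\|c\|_{L^1}$. The average of $J_\sigma(\lambda\beta)$ therefore grows like $R^6$, and $J_\sigma$ is unbounded above.

Now let $x(0)=0$, let the input history be the constant $A/a$ with $A>0$, and suppose that there is a solution with $x$ and $u$ bounded. The constants below depend on neither $A$ nor the solution. Put $H=1+\int_0^\infty e^{-\sigma t}y^6dt$. From (3.1) and (4.1),

$$A+\int_0^\infty e^{-\sigma t}\big(c(y)+\dot y^4\big)\,dt\le CH. \tag{4.2}$$

On $[0,r]$ put $y_k=y(\cdot+kr)$, $Y_1=\sum_{k\ge0}\alpha^k\dot y_k$ and $Y_2=\sum_{k\ge0}\alpha^kc(y_k)$. By (4.2), $\|Y_1\|_{L^4}+\|Y_2\|_{L^1}\le CH$. By (2.1),

$$D(Y_1-Y_2)=A+\sum_{k\ge0}\alpha^k\big(c(y_k)+\dot y_k^4-y_k^6\big),$$

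and the right side has $L^1$ norm at most $CH$. Hence $\sup|Y_1-Y_2|\le CH$ and $\|Y_2\|_{L^4}\le CH$. All terms of $Y_2$ are non-negative, so this and (4.2) give

$$\|c(y_k)\|_{L^4}+\|\dot y_k\|_{L^4}\le CH\alpha^{-k}.$$

By Hölder's inequality,

$$y(t)^{48}\le2^{48}+\int_0^tc(y)^3|\dot y|\,d\tau\le CH^4e^{4\sigma t}.$$

Thus $y(t)^6\le CH^{1/2}e^{\sigma t/2}$, so $H\le CH^{1/2}$. Then $H\le C$, and (4.2) gives $A\le C$. For larger $A$ there is no bounded solution, although (H1) and (H2) hold. ◁

## 5. Conclusions

Under (P1), if $a\ge-1$, or $f$ is odd, or $n=1$, stabilizability of (1.1) in the sense of (1.3) is decided one zero at a time by (H1) and (H2), whatever the growth of $f$. For polynomial $f$ in the first two cases, the linearization alone decides it. Example 4.3 shows that a different obstruction appears without (P2), and we have no exact criterion for that case. We have not addressed continuous stabilizers or errors in $a$ and $r$.

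## References

[1] A. A. Agrachev and A. V. Sarychev, "Navier–Stokes equations: controllability by means of low modes forcing", *J. Math. Fluid Mech.*, 7, 2005.

[2] Z. Artstein, "Linear systems with delayed controls: a reduction", *IEEE Trans. Automat. Control*, 27, 1982.

[3] N. Bekiaris-Liberis and M. Krstic, "Stability of predictor-based feedback for nonlinear systems with distributed input delay", *Automatica*, 70, 2016.

[4] R. F. Brammer, "Controllability in linear autonomous systems with positive controllers", *SIAM J. Control*, 10, 1972.

[5] Yu. A. Brudnyi and N. J. Kalton, "Polynomial approximation on convex subsets of $\mathbb R^n$", *Constr. Approx.*, 16, 2000.

[6] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization", *IEEE Trans. Automat. Control*, 42, 1997.

[7] A. Germani, C. Manes and P. Pepe, "Input-output linearization with delay cancellation for nonlinear delay systems: the problem of the internal stability", *Int. J. Robust Nonlinear Control*, 13, 2003.

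[8] D. H. Hyers, "On the stability of the linear functional equation", *Proc. Nat. Acad. Sci. USA*, 27, 1941.

[9] V. Jurdjevic and I. Kupka, "Polynomial control systems", *Math. Ann.*, 272, 1985.

[10] N. J. Kalton and J. W. Roberts, "Uniformly exhaustive submeasures and nearly additive set functions", *Trans. Amer. Math. Soc.*, 278, 1983.

[11] I. Karafyllis, P. Pepe and Z.-P. Jiang, "Stability results for systems described by coupled retarded functional differential equations and functional difference equations", arXiv:math/0703163, 2007.

[12] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function", *Systems Control Lett.*, 52, 2004.

[13] M. Krstic, "Input delay compensation for forward complete and strict-feedforward nonlinear systems", *IEEE Trans. Automat. Control*, 55, 2010.

[14] F. Mazenc, S.-I. Niculescu and M. Bekaik, "Stabilization of time-varying nonlinear systems with distributed input delay by feedback of plant's state", *IEEE Trans. Automat. Control*, 58, 2013.

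[15] A. W. Olbrot, "Stabilizability, detectability, and spectrum assignment for linear autonomous systems with general time delays", *IEEE Trans. Automat. Control*, 23, 1978.

[16] A. Ponomarev, "Nonlinear predictor feedback for input-affine systems with distributed input delays", *IEEE Trans. Automat. Control*, 61, 2016; arXiv:1601.00098.

## Appendix

**Proof of Proposition 3.2:** We first remove from each forcing term a part that is already free. We then show, one derivative at a time, that what remains of $N$ is of lower order.

Call a compactly supported $\mathbb R^m$-valued distribution $\nu$ *null* if $P(\nu*\beta)\in L$ for all test functions $\beta$. It suffices to check $\beta\ge0$. Null distributions form a vector space that is stable under convolution with compactly supported scalar distributions. If a continuous function $w$ is null, then $Pw\in L$.

The vectors $v\in\mathbb R[s]^m$ for which $v(D)\delta_0$ is null form a submodule of $\mathbb R[s]^m$. Let the columns of the $m\times p$ matrix $M$ be a basis of it. Permute coordinates so that the upper $p\times p$ block $M_1$ has a determinant of maximal degree among the $p\times p$ minors. Let $M_2$ be the lower block. By Cramer's rule, $M_2M_1^{-1}$ is proper. If $p=0$ or $p=m$, the empty blocks are omitted.

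Put $T_j=2r+1+3(n-j)$ and $T=T_1$. Fix a smooth $\eta$ equal to $1$ on $(-\infty,T+1]$ and to $0$ on $[T+2,\infty)$. For a bounded $w=(w^1,w^2)$ supported in $[0,T]$, let $b_w$ be the distribution that vanishes for $t<0$ and solves $M_1(D)b_w=w^1$. Define

$$\mathcal Hw=w-M(D)(\eta b_w),\qquad G_jw=\Lambda^j\mathcal Hw.$$

On $(-\infty,T+1)$ we have $\mathcal Hw=(0,\,w^2-M_2M_1^{-1}(D)w^1)$, which is the output of a causal proper linear system. On $(T,\infty)$ the function $\mathcal Hw$ is smooth. For continuous $w$, therefore, $\mathcal Hw$ is continuous and $P\mathcal Hw-Pw\in L$.

To the right of the support of $w$, the pair $\big(b_w,\Lambda^j(w-M(D)b_w)\big)$ coincides with a pair of exponential polynomials $\theta(w)=(b,e)$. This pair belongs to the finite-dimensional, translation-invariant space

$$\mathcal E_j=\{(b,e):\ M_1(D)b=0,\ (D+1)^je=-M(D)b\}.$$

The map $\theta$ is linear and commutes with translations. To the right of the support of $w$ we have $G_jw=g_{\theta(w)}$. Here $g_{(b,e)}$ is the solution of $(D+1)^jg=-M(D)(\eta b)$ that equals $e$ on $(-\infty,T+1]$. Moreover,

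$$|\theta(w)|\le C\sup|G_jw|\le C\sup|w|. \tag{A1}$$

The second bound follows from properness and variation of constants. For the first, suppose that $g_{(b,e)}=0$ on $[T,\infty)$. Then $e=0$. Also $M_1(D)(\eta b)=0$ there, so $\eta b$ is analytic there and $b=0$. Thus $\sup_{[T,\infty)}|g_\theta|$ is a norm on $\mathcal E_j$.

We prove the following statements by induction on $j=1,\dots,n$.

**$(B_j)$** The quantity $\sup|G_{j-1}N(y)|$ is bounded on every $C^{n-j}$-bounded set of regular loops supported in $[0,T_j]$.

Statement $(B_1)$ follows from (A1), and $(B_j)$ implies $(A_j)$. Fix $j\le n$ and assume $(B_1),\dots,(B_j)$. Call a set of regular loops *moderate* if it is bounded in $C^{n-j-1}$. When $j=n$, every set of regular loops is called moderate.

Choose an even $k_0$ with $k_0r\ge T$, and put $\mu=\alpha^{k_0}$. For regular loops $y,z$ supported in $[0,T]$ let

$$W(y,z)=N(y+z)+\mu N(-y/\mu)+\mu^2N(-z/\mu^2).$$

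Run the loops $y+z$, $-y/\mu$ and $-z/\mu^2$ with delays $0$, $k_0r$ and $2k_0r$. The terms with $(D+1)^n$ cancel under $P$, so the resulting loop has $Z=-PW(y,z)$.

**Fact I:** *Let $U$ be $N$ or $W$. Suppose that $\sup|G_jU|\to\infty$ along a moderate sequence of arguments supported in $[0,T']$, where $T'\le T_j-1$. Then there is a moderate sequence of arguments supported in $[0,T'+1]$ whose images $w_i$ under $U$ have the following properties. The numbers $\lambda_i=|\theta(w_i)|$ tend to infinity. The functions $G_jw_i/\lambda_i$ are uniformly bounded and converge, uniformly outside every neighbourhood of some $t^*\in[0,T']$, to $1_{(t^*,\infty)}g_\theta$ with $|\theta|=1$.*

*Proof.* If $G_jU$ stays bounded on $[0,T']$ along a subsequence, keep those arguments, take $t^*=T'$, and use compactness of the unit sphere of $\mathcal E_j$.

Otherwise let $m_i(t)=1+\max_{[0,t]}|G_jU|$ for the $i$-th argument. Then $m_i(0)=1$ and $m_i(T')\to\infty$. Divide $[0,T']$ into $d_i$ equal parts, where $d_i\to\infty$ so slowly that $m_i(T')^{1/d_i}\to\infty$. Across one part $[t_i',t_i'']$ the function $m_i$ grows by at least this factor. So the maximum $R_i$ of $|G_jU|$ on $[0,t_i'']$ is attained at some $t_i\in[t_i',t_i'']$, and $m_i(t_i')=o(R_i)$.

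Keep each loop $y$ of the $i$-th argument up to time $t_i$, and continue it by

$$y(t_i+\tau)=\zeta(\tau)\sum_{l<n-j}y^{(l)}(t_i)\frac{\tau^l}{l!}+\zeta(\tau/h)\sum_{l=n-j}^{n}y^{(l)}(t_i)\frac{\tau^l}{l!},\qquad\tau\ge0.$$

Here $\zeta$ is smooth, equals $1$ near $0$, and vanishes on $[1,\infty)$. The new loop is regular. For fixed $i$ and $h\to0$, the second term is bounded in $C^{n-j}$, and if $j<n$ it tends to $0$ in $C^{n-j-1}$.

Let $w_i$ be the new value of $U$. By $(B_j)$, the function $G_jw_i=\Lambda G_{j-1}w_i$ is Lipschitz uniformly in $h$. Choose $h=h_i\le1/i$ so small that it varies by at most $1$ on $[t_i,t_i+h_i]$ and that the new sequence is moderate.

By causality, $G_jw_i$ is unchanged up to $t_i$. After $t_i+h_i$ the loops are bounded in $C^n$ uniformly in $i$, so $w_i$ is uniformly bounded there. Splitting $w_i$ at $t_i+h_i$ and using (A1), we get

$$G_jw_i=g_{\theta(w_i)}+O(1)\qquad\text{on }[t_i+h_i,\infty).$$

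Evaluation at $t_i+h_i$ gives $R_i\le C(\lambda_i+1)$. Hence $\lambda_i\to\infty$, and $G_jw_i$ is $O(\lambda_i)$ everywhere and $o(\lambda_i)$ before $t_i'$. Pass to a subsequence along which $t_i$ and $\theta(w_i)/\lambda_i$ converge. ◁

**Fact II:** *The quantity $\sup|G_jW(y,z)|$ is bounded on moderate sets of loops supported in $[0,T_j-1]$.*

*Proof.* Otherwise apply Fact I with $U=W$, and then Lemma 2.6 to the functions $-\mathcal Hw_i$. Since $S=L$, the distribution $\nu=(D+1)^j(1_{(t^*,\infty)}g_\theta)$ is null. Write $\theta=(b,e)$. Then

$$\nu+M(D)\big(1_{(t^*,\infty)}\eta b\big)$$

is null and supported at $t^*$. By the definition of $M$, it equals $M(D)b_0$ for a distribution $b_0$ supported at $t^*$. So $\nu=M(D)b_1$, where $b_1=b_0-1_{(t^*,\infty)}\eta b$.

On $(-\infty,T+1)$ the first $p$ components of every $G_jw_i$ vanish, and hence so do those of $\nu$. Thus $M_1(D)b_1=0$ there. Since $b_1=0$ before $t^*$, it vanishes on that whole interval. It follows that $b=0$ and $b_1=0$. Then $\nu=0$, and so $e=0$. This contradicts $|\theta|=1$. ◁

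We now use the theorem of Kalton and Roberts [10]: *if $\varphi$ is a real function on an algebra of sets, $\varphi(\emptyset)=0$, and $|\varphi(A\cup B)-\varphi(A)-\varphi(B)|\le\varepsilon$ for all disjoint $A,B$, then $\varphi$ is uniformly within $45\varepsilon$ of an additive set function.* The next consequence is known (see [5]). What matters is that its constant does not depend on the dimension.

**Fact III:** *Let $F$ be a continuous real function on a cube in $\mathbb R^d$, with $|F(\frac{c+\tilde c}2)-\frac12F(c)-\frac12F(\tilde c)|\le\varepsilon$ for all $c,\tilde c$. Then $F$ is within $182\varepsilon$ of an affine function.*

*Proof.* We may take the cube $[0,1]^d$ and assume $F(0)=0$. For disjoint $A,B$, the pairs $(1_A,1_B)$ and $(1_{A\cup B},0)$ have the same midpoint. So $A\mapsto F(1_A)$ is additive up to $4\varepsilon$. After subtracting a linear function, $|F|\le180\varepsilon$ at the vertices. Every point of the cube is the midpoint of a vertex and a point of the cube. Hence $\max|F|\le91\varepsilon+\frac12\max|F|$. ◁

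**Fact IV:** *If $j<n$, then $(B_{j+1})$ holds.*

*Proof.* Put $k=n-j-1$ and $\Theta(y)=\theta(N(y))$. The map $\Theta$ is continuous for the $C^n$ norm. By Fact I with $U=N$ and $T'=T_{j+1}=T_j-3$, it suffices to bound $\Theta(y)$ for regular loops supported in $[0,T_j-2]$ with $\|y\|_{C^k}\le R$.

We have $N(y+z)-N(y)-N(z)=W(y,z)-W(y,0)-W(0,z)$. Therefore Fact II and (A1) give

$$\Theta(y+z)=\Theta(y)+\Theta(z)+O(1) \tag{A2}$$

on $C^k$-bounded sets of regular loops supported in $[0,T_j-1]$.

Let $B$ be the B-spline of degree $n+1$ with knots $0,\dots,n+2$, and let $I$ denote integration from $0$. Let $\eta_1$ be smooth, equal to $1$ up to $T_j-\frac32$ and to $0$ from $T_j-1$ on. For $h>0$ and vectors $c_l\in\mathbb R^m$ define

$$E_hc=\eta_1\,I^k\sum_{0\le l\le T/h}c_lB(\cdot/h-l).$$

This is a regular loop with $\|E_hc\|_{C^k}\le C\max_l|c_l|$, uniformly in $h$. If $z$ is a regular loop supported in $[0,T_j-\frac32]$ and $c_l=z^{(k)}(lh)$, then $E_hc\to z$ in $C^n$ as $h\to0$, and $\|E_hc\|_{C^n}\le C\|z\|_{C^n}$. Indeed, the derivatives of the sum are B-spline averages of difference quotients of $z^{(k)}$.

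By (A2), each component of $\Theta\circ E_h$ satisfies the hypothesis of Fact III on the cube with coordinates in $[-R,R]$, with $\varepsilon$ independent of $h$. It therefore commutes with averaging up to an error bounded independently of $h$.

Let $\rho$ be a smooth probability density supported in $[0,\frac12]$. Take it so concentrated near $0$ that convolution with $\rho$ is invertible on $\mathcal E_j$. Average the samples of the translates of $y$ against $\rho$, and let $h\to0$. This gives

$$\Theta(\rho*y)=\int\rho(\tau)\,\Theta(y(\cdot-\tau))\,d\tau+O(1)=\rho*\Theta(y)+O(1).$$

The loops $\rho*y$ are bounded in $C^n$, so the left side is bounded. Hence $\Theta(y)$ is bounded. ◁

The induction is complete, so $(B_n)$ holds and Fact II is available with $j=n$. We have

$$N(y)-\mu^2N(y/\mu^2)=W(y,0)-\mu W(-y/\mu,0).$$

The image of this function under $G_n$ is thus bounded by one constant for *all* regular loops $y$ supported in $[0,2r]$. Put $\lambda_i=\mu^{-2i}$. Then the functions

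$$g_i=y-\lambda_i^{-1}G_nN(\lambda_iy)$$

converge uniformly to some $g$, and $\sup|g_i-g|\le C/\lambda_i$ with $C$ independent of $y$.

Apply Lemma 2.6 to the loops $\lambda_iy$ and the functions $w_i=(D+1)^n(\lambda_iy)-\mathcal HN(\lambda_iy)$. It shows that $(D+1)^ng$ is null. Since $L$ is closed and translation invariant, $\Lambda L\subset L$. Hence $P(g*\beta)\in L$ for every test function $\beta$, and so $Pg\in L$.

Finally, take $y=\chi\phi$, where $\phi\in X^0$ is of class $C^n$ and $\|\phi\|\le1$. Such $\phi$ are dense in the unit ball of $X^0$. We obtain

$$\operatorname{dist}\Big(\phi-\lambda_i^{-1}\Lambda PG_{n-1}N(\lambda_i\chi\phi),\ L\Big)\le C/\lambda_i.$$

For fixed $i$ the subtracted term ranges over a precompact set, by $(B_n)$ and the compactness of $\Lambda$. Since $\lambda_i\to\infty$, the unit ball of $X^0/L$ is totally bounded. Therefore $X^0/L$ is finite-dimensional. ◁
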